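\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\per}{per}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Tight Growth Exponents for the Maximum Number of Linear Regions
of ReLU Networks with Arbitrary Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

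\begin{abstract}
Xie et al.~\cite{xie} and Cai et al.~\cite{cai} gave upper bounds on the number of linear regions of rectified linear unit (ReLU) networks with skip connections and with pruned weights, but the attainable order remained unknown. We determine it, up to a polylogarithmic factor, for every computation graph. Let $G$ be a directed acyclic graph with $d$ inputs, depth $T$, and fan-in at most $\Delta$. Let $\cL(G)$ be the number of \emph{linkages} of $G$, that is, of families of disjoint paths with one path starting at each input. We prove that the maximum region count satisfies
\[
    \bigl(16dT(1+\ln\Delta)^2\bigr)^{-dT}\cL(G)
    \leq \cR^\star(G)\leq (7dT)^{2dT}\cL(G).
\]
The logarithm disappears for networks made of a bounded number of dense blocks with arbitrary skip connections, and for all block-sparse networks with blocks of size at least $3d$. As a consequence, pruning the hidden connections of a width-$n$ network at random to density $p=n^{-\alpha}$, $0\leq\alpha<1$, leaves a maximum of $(n^Tp^{T-1})^d$ regions up to logarithms, where the previous bound has order $n^{dT}$. With $\Lambda$ nonzero weights placed arbitrarily, the maximum is $\Theta_{d,T}(\Lambda^{d\lceil T/2\rceil})$. The upper bound rests on a B\'ezout-type theorem for ReLU maps. The lower bound carries the bottleneck construction of Su and Liu~\cite{suliu} from Kolmogorov--Arnold networks to general graphs.
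\end{abstract}

\section{Introduction}

A ReLU network computes a continuous piecewise-linear (CPWL) function, and the largest number of linear regions it can produce is widely used to compare architectures. For $d$ inputs and $T$ fully connected hidden layers of widths $n_1,\ldots,n_T\geq d$, this number has order $\prod_\ell n_\ell^{d}$ when $d$ and $T$ are fixed~\cite{montufar2014,raghu,montufar2017,serra}. Many networks are not of this form. Their weights are pruned or block-sparse, or their layers are joined by skip connections.

We study the following problem: \emph{given an arbitrary computation graph $G$, what is the order of the maximum number $\cR^\star(G)$ of linear regions of a ReLU network on $G$?} The existing bounds for pruned networks~\cite{cai} and for skip connections~\cite{xie} refine the layerwise estimate
\begin{equation}\label{eq:layerwise}
    \cR^\star(G)\leq\prod_{\ell=1}^{T}\sum_{j=0}^{d}\binom{n_\ell}{j}
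\end{equation}
by tracking the rank of the map that feeds each layer. They allow every neuron to cut every earlier region, an assumption that Xie et al.~\cite{xie} identify as a source of slack. As long as the ranks stay equal to $d$, these bounds do not decrease when edges are removed.

Our starting point is a recent result about a different model. Su and Liu~\cite{suliu} showed that a CPWL Kolmogorov--Arnold network (KAN) with fixed widths $n_0,\ldots,n_T$ and $k$ segments per edge has a maximum of $\Theta(k^{\rho_0+\cdots+\rho_{T-1}})$ regions, where $\rho_\ell=\min_{s\leq\ell}n_s$. Their construction folds each coordinate for as long as it has a node to itself. At a narrow layer it merges coordinates, and a choice of prime slopes keeps all earlier cuts visible at the output. Now $\rho_\ell$ is also the largest number of disjoint paths from the inputs to layer $\ell$. Read in this way, their theorem says that regions are created along disjoint paths, and that a path may stop at any node. This description does not mention layers. We show that it governs ReLU networks on every graph, once the families of paths are counted. We make three contributions.

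\begin{itemize}
    \item \textbf{Upper and lower bounds for every graph.}
    With $\cL(G)$ the number of linkages of $G$, we prove
    \[
        (4dT\gamma)^{-dT}\cL(G)\leq\cR^\star(G)\leq(7dT)^{2dT}\cL(G),
    \]
    where one may always take $\gamma=4(1+\ln\Delta)^2$. For fixed $d$ and $T$, this determines the growth exponent of every family of architectures. For two broad classes of block-structured graphs, $\gamma$ is a constant and $\cR^\star(G)=\Theta(\cL(G))$. We do not know whether the logarithm is needed for other graphs.

    \item \textbf{A B\'ezout-type theorem for ReLU maps.}
    The number of regular zeros of a network $\R^d\to\R^d$ is at most the number of ways to join its inputs to its outputs by disjoint paths, times a factor depending only on $d$ and the depth.

    \item \textbf{Polynomial improvements over the layerwise bounds.}
    We find the order of $\cR^\star$ under random pruning, under arbitrary skip connections between dense blocks, and under a joint budget of neurons and nonzero weights. In each setting the layerwise bounds can be too large by a power of the network size.
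\end{itemize}

\section{Related Work}

For one hidden layer, the maximum region count is given by Zaslavsky's formula~\cite{zaslavsky}. Mont\'ufar et al.~\cite{montufar2014} introduced the folding construction for deep networks, and Raghu et al.~\cite{raghu} and Mont\'ufar~\cite{montufar2017} proved layerwise upper bounds. Serra et al.~\cite{serra} and Hinz and van de Geer~\cite{hinz} sharpened these by following the ranks of individual regions. Xiong et al.~\cite{xiong} treated convolutional networks, with an exact result for one layer. Mont\'ufar, Ren, and Zhang~\cite{mrz} treated Maxout networks, and Goujon et al.~\cite{goujon} treated general CPWL activations. Stargalla et al.~\cite{stargalla} compared the competing definitions of a linear region. For layered networks with one input and $\Lambda$ nonzero weights, Gribonval et al.~\cite{gribonval} showed that the number of pieces is $O_T(\Lambda^{\lceil T/2\rceil})$ and that sawtooth functions attain this order. Three papers are nearest to ours. Xie et al.~\cite{xie} extended the rank method to skip and residual connections. Cai et al.~\cite{cai} extended it to randomly pruned layers by averaging over the rank of the pruned matrices. Both give upper bounds, and Section~\ref{sec:comparison} shows that neither has the correct exponent in general. Su and Liu~\cite{suliu}, besides their KAN theorem, proved that fully connected ReLU networks with $\Lambda$ parameter slots have a maximum of $\Theta_{d,T}(\Lambda^{d\lceil T/2\rceil})$ regions. Their count charges for zero entries, so it does not bound sparse networks in terms of their nonzero weights.

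Our proofs also borrow tools from outside this literature. The curve-following induction is in the spirit of Khovanskii's Rolle-type arguments~\cite{khovanskii}. Disjointness of paths is enforced through the permanent inequality of Schrijver~\cite{schrijver} and Gurvits~\cite{gurvits}. The lower bound uses color-coding~\cite{ayz} and the random coloring that underlies domatic partitions~\cite{feige}.

\section{Preliminaries}

This section fixes the notions of region count, recalls the one external inequality we need, and defines networks on graphs. Every new statement is proved in Appendix~\ref{app:proofs}.

\subsection{Mathematical Tools}

We write $[m]:=\{1,\ldots,m\}$, $\sigma(t):=\max\{0,t\}$, and $(n)_r:=n(n-1)\cdots(n-r+1)$. Subscripts on $O$ and $\Theta$ list the quantities on which the constants may depend.

\begin{definition}[Linear region]
Let $f:\R^d\to\R$ be CPWL. A linear region of $f$ is a maximal member of the family of nonempty connected open sets on which $f$ is affine. We write $\cR(f)$ for the number of linear regions and $\cD(f)$ for the number of distinct affine formulas that occur on them.
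\end{definition}

The permanent of an $n\times n$ matrix is $\per(A):=\sum_{\pi}\prod_iA_{i,\pi(i)}$, summed over all permutations of $[n]$. A nonnegative square matrix is doubly stochastic if every row and column sums to $1$. Gurvits~\cite{gurvits} derived the following bound from an inequality of Schrijver~\cite{schrijver}; see also~\cite{gs}.

\begin{proposition}[Bethe lower bound for the permanent]\label{prop:bethe}
Let $A$ be a nonnegative square matrix and $P$ a doubly stochastic matrix of the same size. Then
\[
    \per(A)\geq\prod_{i,j:\,P_{ij}>0}
    \Bigl(\frac{A_{ij}}{P_{ij}}\Bigr)^{P_{ij}}(1-P_{ij})^{1-P_{ij}},
    \qquad\text{where }0^0:=1.
\]
\end{proposition}

\subsection{ReLU Networks on Graphs}

\begin{definition}[Architecture]
An architecture is a finite directed acyclic graph whose nodes are divided into inputs $I$, neurons $V$, and outputs $O$. Inputs have no parents and outputs have no children. It has \emph{depth at most $T$} if no directed path contains more than $T$ neurons, and \emph{fan-in at most $\Delta$} if no neuron has more than $\Delta$ parents. It is \emph{scalar} if it has one output and every neuron has a path to that output. It is \emph{square} if $|I|=|O|$.
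\end{definition}

\begin{definition}[ReLU network]
A parameter $\theta$ consists of a weight $w_{uv}$ for each edge $u\to v$ and a bias $b_v$ for each $v\in V\cup O$. For $x\in\R^I$, put $y_i:=x_i$ for $i\in I$, and
\[
    z_v:=b_v+\sum_{u\to v}w_{uv}y_u\quad(v\in V\cup O),
    \qquad y_v:=\sigma(z_v)\quad(v\in V).
\]
The network computes $f_\theta:=(z_o)_{o\in O}$. The activation pattern of $x$ is $\tau(x):=\{v\in V:z_v(x)>0\}$, and $\cA(\theta)$ is the number of patterns that occur. For a scalar architecture $G$, let $\cR^\star(G):=\max_\theta\cR(f_\theta)$.
\end{definition}

\begin{remark}
Every scalar network satisfies $\cD(f_\theta)\leq\cR(f_\theta)\leq\cA(\theta)$. We bound $\cA$ from above and $\cD$ from below, so our results hold for all three ways of counting.
\end{remark}

\begin{definition}[Linkage]
A linkage is a family $(\pi_i)_{i\in I}$ of pairwise node-disjoint directed paths in $I\cup V$ such that $\pi_i$ starts at $i$. A path may consist of its input alone. The number of linkages of $G$ is $\cL(G)$. For a square architecture $H$, let $\cM(H)$ be the number of families $(\pi_i)_{i\in I}$ of pairwise node-disjoint directed paths such that $\pi_i$ starts at $i$ and ends at an output.
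\end{definition}

\begin{example}
One fully connected layer of $n$ neurons on $d$ inputs has $\cL=\sum_{j=0}^d\binom dj(n)_j$. This lies between Zaslavsky's count $\sum_{j=0}^d\binom nj$ and $d!$ times that count.
\end{example}

\begin{definition}[Block]
Two neurons are twins if they have the same parents and the same children. A block is a nonempty set of mutual twins.
\end{definition}

\section{Maximum Number of Linear Regions on an Arbitrary Graph}

Each vertex of the subdivision of $\R^d$ is a common zero of $d$ nodes. We therefore begin by counting zeros of square systems. Summing over all sets of $d$ nodes gives the upper bound, and a folding construction gives the lower bound.

\subsection{Zeros of One Square System}

Call a zero of a square network \emph{regular} if no neuron has $z_v=0$ there and the Jacobian of $f_\theta$ is nonsingular there.

\begin{lemma}[Weighted B\'ezout bound]\label{lem:weighted}
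Let $H$ be a square architecture with $m$ inputs, and let $\lambda\geq2m+1$. Suppose that $q$ is a positive function on the nodes with
\[
    q(v)\geq\lambda\sum_{u\to v}q(u)\qquad\text{for all }v\in V\cup O.
\]
Then every network on $H$ has at most $\prod_{o\in O}q(o)\big/\prod_{i\in I}q(i)$ regular zeros.
\end{lemma}

\begin{remark}
If $q=1$ on the inputs and equality holds elsewhere, then $q(o)$ counts the paths from the inputs to $o$, with weight $\lambda$ per edge. The number of paths thus plays the role that the degree plays in B\'ezout's theorem. The product still counts families of paths that collide. The next result removes them.
\end{remark}

\begin{proposition}[B\'ezout bound with disjoint paths]\label{prop:bezout}
Let $d,T\geq1$, and let $H$ be a square architecture with $d$ inputs and depth at most $T-1$. Then every network on $H$ has at most $2^{-d}(7dT)^{2dT}\cM(H)$ regular zeros.
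\end{proposition}

\begin{remark}
In a layered network, the bottlenecks are the narrow layers. In a general graph we locate them by a convex program, whose optimality conditions describe a flow with at most $d(T-1)$ saturated neurons. We cut the network at such neurons and apply Lemma~\ref{lem:weighted}. Proposition~\ref{prop:bethe} then compares the resulting bound with $\cM(H)$.
\end{remark}

\subsection{Upper Bound on the Maximum Number of Linear Regions}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d,T\geq1$, and let $G$ be a scalar architecture with $d$ inputs and depth at most $T$. Then
\[
    \cR^\star(G)\leq\max_\theta\cA(\theta)\leq(7dT)^{2dT}\cL(G).
\]
\end{theorem}

\subsection{Matching Lower Bounds on the Maximum Number of Linear Regions}

\begin{theorem}[Lower bounds]\label{thm:lower}
For $G$ as in Theorem~\ref{thm:upper},
\[
    \cR^\star(G)\geq\max_\theta\cD(f_\theta)\geq(4dT\gamma)^{-dT}\cL(G)
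\]
holds with each of the following values of $\gamma$:
\begin{enumerate}
    \item[(a)] $\gamma=4(1+\ln\Delta)^2$, if $G$ has fan-in at most $\Delta$, where $\Delta\geq1$;
    \item[(b)] $\gamma=\beta$, if $V$ is partitioned into $\beta\geq1$ blocks of any sizes;
    \item[(c)] $\gamma=14$, if $V$ is partitioned into any number of blocks of size at least $3d$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof follows the plan of Su and Liu~\cite{suliu}: fold the coordinates separately, let them merge, and certify the cells by their affine formulas. On a general graph, each input is folded inside its own randomly chosen subgraph. The folded signals may reach the output through neurons that are busy with other inputs, so we orient the neurons at random to keep these routes active. Algebraically independent parameters take the place of prime slopes.
\end{remark}

\begin{corollary}[Tight growth order]\label{cor:tight}
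Fix $d$ and $T$. For every scalar architecture with $d$ inputs, depth at most $T$, and $N\geq3$ neurons,
\[
    \ln\cR^\star(G)=\ln\cL(G)+O_{d,T}(\ln\ln N).
\]
In case~(b) of Theorem~\ref{thm:lower}, $\cR^\star(G)=\Theta_{d,T,\beta}(\cL(G))$. In case~(c), $\cR^\star(G)=\Theta_{d,T}(\cL(G))$.
\end{corollary}

\begin{remark}
Case~(c) places no condition on the connections between blocks. Every architecture falls under it once each neuron is replaced by $3d$ twins.
\end{remark}

\section{Comparison with Layerwise Bounds and with KANs}\label{sec:comparison}

We now evaluate $\cL(G)$ for pruned networks and for skip connections, and then maximize it under a budget. Throughout, $d$ and $T$ are fixed.

\begin{corollary}[Comparison with the pruning bound of~\cite{cai}]\label{cor:pruning}
Take a fully connected architecture with $T$ hidden layers of width $n$. Keep each edge between two hidden layers independently with probability $p=n^{-\alpha}$, where $0\leq\alpha<1$ is fixed. There are $c,C>0$, depending only on $d$ and $T$, such that with probability tending to $1$ as $n\to\infty$,
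\[
    c\,(\ln n)^{-2dT}\,\bigl(n^Tp^{T-1}\bigr)^d
    \leq\cR^\star(G)\leq C\,\bigl(n^Tp^{T-1}\bigr)^d.
\]
\end{corollary}

\begin{remark}
Here the pruned matrices have rank at least $d$ with probability tending to $1$, so the bound of~\cite[Theorem~1]{cai} has order $n^{dT}$ for every $\alpha$. It is too large by a factor of order at least $p^{-d(T-1)}$. For $d=2$, $T=3$, and $p=n^{-1/2}$, it gives $n^6$, and the true maximum is $n^{4+o(1)}$.
\end{remark}

\begin{corollary}[Dense blocks with arbitrary skip connections]\label{cor:blocks}
Suppose that the neurons of a scalar architecture $G$ are partitioned into blocks of sizes $n_1,\ldots,n_\beta$. For a linkage $\pi$, let $r_j(\pi)$ be the number of its paths that visit block $j$. Then
\[
    \cR^\star(G)=\Theta_{d,T,\beta}\Bigl(\max_\pi\prod_{j=1}^{\beta}n_j^{r_j(\pi)}\Bigr).
\]
\end{corollary}

\begin{example}
Consider three fully connected hidden layers of widths $(n,1,n)$. At most one path can pass through the middle neuron, so $\cR^\star=\Theta_d(n^{d+1})$. Now join every input to every neuron of the third layer. That layer then receives a map of rank $d$ on every region, and the rank method of~\cite{xie} gives a bound of order $n^{2d}$. However, a path still needs the middle neuron in order to visit both wide layers, so the true order remains $n^{d+1}$. If instead the first hidden layer is joined to the third, the true order becomes $n^{2d}$. Ranks do not distinguish these two skip connections, but linkages do.
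\end{example}

Let $\cR^\star(d,T;N,\Lambda)$ be the maximum of $\cR^\star(G)$ over all scalar architectures with $d$ inputs, depth at most $T$, at most $N$ neurons, and at most $\Lambda$ edges.

\begin{theorem}[Budgets of neurons and nonzero weights]\label{thm:budget}
For $N\geq(T+1)d^2$ and $N\leq\Lambda\leq N^2$,
\[
    \cR^\star(d,T;N,\Lambda)=
    \begin{cases}
        \Theta_{d,T}\bigl(\Lambda^{dT/2}\bigr),&T\text{ even},\\[2pt]
        \Theta_{d,T}\bigl(N^d\Lambda^{d(T-1)/2}\bigr),&T\text{ odd}.
    \end{cases}
\]
If only the number of edges is restricted, the maximum is $\Theta_{d,T}(\Lambda^{d\lceil T/2\rceil})$.
\end{theorem}

\begin{remark}
A sparse network can have order $\Lambda$ neurons in every layer, so~\eqref{eq:layerwise} yields only $O(\Lambda^{dT})$. That is the order which KANs with $\Lambda$ parameters attain~\cite{suliu}. The advantage of KANs found there could therefore have been an effect of charging ReLU networks for zero entries. Theorem~\ref{thm:budget} shows that it is not: the ratio is $\Theta_{d,T}(\Lambda^{d\lfloor T/2\rfloor})$ even against the best sparsity pattern and the best skip connections. For layered networks with $d=1$, the last assertion of the theorem is due to Gribonval et al.~\cite{gribonval}.
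\end{remark}

\section{Conclusion}

For fixed input dimension and depth, the maximum number of linear regions of a ReLU network equals the number of linkages of its graph, up to a polylogarithmic factor in general and up to a constant for block-structured graphs. This gives the growth exponent for pruned networks, for skip connections, and for budgets of nonzero weights. Three questions are left open. The first is whether the logarithm in Theorem~\ref{thm:lower}(a) can be removed. The second is whether the constants $(dT)^{O(dT)}$ can be lowered to $2^{O(dT)}$, which would make the bounds informative for narrower networks. The third concerns shared weights, to which only our upper bound applies.

\appendix

\section{Proofs}\label{app:proofs}

Table~\ref{tab:notation} collects the symbols shared by several proofs. An empty product is $1$.

\begin{table}[ht]
\centering\small
\caption{Recurring notation.}\label{tab:notation}
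\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$I$, $V$, $O$ & Inputs, neurons, and outputs\\
$d$, $T$, $\Delta$ & Number of inputs, depth bound, and fan-in bound\\
$z_v$, $y_v$ & Value of node $v$ before and after the activation\\
$\tau(x)$, $z_v^\tau$ & Pattern of $x$, and the affine formula of $z_v$ under a pattern $\tau$\\
$Z(S)$ & Common zero set of the functions $z_v$, $v\in S$\\
$\cD$, $\cR$, $\cA$ & Numbers of affine formulas, linear regions, and patterns\\
$\cL$, $\cM$ & Numbers of linkages and of disjoint input-to-output path families\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Three Elementary Facts}\label{app:facts}

\paragraph{Affine formulas.}
Give each input $i$ an auxiliary bias $b_i$ and put $z_i:=x_i+b_i$. We keep $y_i=x_i$, so this does not change the network. For $\tau\subseteq V$, let $z_v^\tau$ be the affine function obtained from $z_v$ by replacing $\sigma$ with the identity at neurons in $\tau$ and with zero at the other neurons. Induction along a topological order shows that $z_v(x)=z_v^{\tau(x)}(x)$ for all $v$ and $x$. The same induction gives the following statement.
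\begin{quote}
(F) Let $W$ be a set of nodes that contains the parents of each of its members. Suppose that $z_u^\tau(x)\geq0$ for the neurons $u\in W\cap\tau$, and $z_u^\tau(x)\leq0$ for the neurons $u\in W\setminus\tau$. Then $z_v(x)=z_v^\tau(x)$ for every node $v$ whose parents all lie in $W$.
\end{quote}
In particular, the points with a given pattern form a convex set on which $f_\theta$ is affine. Finitely many such sets cover $\R^d$, so each linear region meets the interior of one of them. By maximality it contains that interior. Since distinct regions are disjoint, $\cR(f_\theta)\leq\cA(\theta)$. The inequality $\cD\leq\cR$ holds by definition.

\paragraph{Generic biases.}
Fix the weights. Call the biases \emph{generic} if, for every $\tau$ and every set $S$ of nodes such that the functions $z_v^\tau$, $v\in S$, have a common zero, the gradients of these functions are linearly independent.

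Generic biases are dense. Indeed, the gradients do not depend on the biases, and the constant term of $z_v^\tau$ is $b_v$ plus a linear combination of biases of proper ancestors of $v$. The vector of constant terms is thus an invertible linear function of the biases. If the gradients indexed by $S$ satisfy a nontrivial linear relation, a common zero forces the same relation on the constant terms. This confines the biases to a hyperplane, and there are only finitely many pairs $(\tau,S)$.

Write $Z(S):=\{x:z_v(x)=0\text{ for all }v\in S\}$. For generic biases, at most $|I|$ of the functions $z_v$ vanish at any point. If $|S|=|I|$, then $Z(S)$ has at most one point with each pattern.

\paragraph{Itineraries.}
Let $V$ be partitioned into blocks of sizes $n_j$. No path contains two twins $u,v$, because if $u$ came first, the predecessor of $v$ on the path would be a parent of $u$ and would close a cycle. The \emph{itinerary} of a linkage records, for each input, the sequence of blocks that its path visits. If $r_j$ paths visit block $j$, then $r_j\leq\min\{d,n_j\}$ and $\sum_jr_j\leq dT$. Since twins are interchangeable, exactly $\prod_j(n_j)_{r_j}$ linkages have this itinerary. We also use
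\begin{equation}\label{eq:falling}
    (n/e)^r\leq(n)_r\leq n^r\qquad(0\leq r\leq n),
\end{equation}
which follows from $r!\geq(r/e)^r$ and $\binom nr\geq(n/r)^r$.

\subsection{Proof of Lemma~\ref{lem:weighted}}

\begin{proof}
Distinct regular zeros have distinct patterns, and each persists under a small change of the biases. We may therefore assume that the biases are generic. Write $q^S:=\prod_{v\in S}q(v)$. We prove that every set $S$ of $m$ nodes satisfies
\begin{equation}\label{eq:claim}
    |Z(S)|\leq q^S/q^I.
\end{equation}
The case $S=O$ gives the lemma. We use induction on $\sum_{v\in S}q(v)$, which takes finitely many values.

If $S=I$, both sides of~\eqref{eq:claim} equal $1$. Otherwise, let $v^*$ maximize $q$ on $S\setminus I$. Let $W$ be the set of proper ancestors of members of $S$, and put $U:=W\setminus S$. Since $q$ increases strictly along edges, $v^*\notin W$.

For every node $v$, the values of $q$ on the proper ancestors of $v$ sum to at most $q(v)/(\lambda-1)$. This is clear for inputs. For other nodes, induction along a topological order bounds the sum by
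\[
    \sum_{u\to v}q(u)\Bigl(1+\frac1{\lambda-1}\Bigr)
    \leq\frac{q(v)}{\lambda}\cdot\frac{\lambda}{\lambda-1}.
\]
Summing over $v\in S\setminus I$ gives
\begin{equation}\label{eq:half}
    \sum_{u\in U}q(u)\leq\frac{m\,q(v^*)}{\lambda-1}\leq\frac{q(v^*)}{2}.
\end{equation}
For $u\in U$, put $S_u:=(S\setminus\{v^*\})\cup\{u\}$. By~\eqref{eq:half}, the induction hypothesis applies to $S_u$.

Let $p\in Z(S)$ and $\tau:=\tau(p)$. By genericity, $z_u(p)\neq0$ for all $u\in U$, and the gradients of $z_v^\tau$, $v\in S$, form a basis of $\R^m$. Hence
\[
    \Gamma:=\{x:z_v^\tau(x)=0\text{ for all }v\in S\setminus\{v^*\}\}
\]
is a line through $p$. Some coordinate $x_i$ is not constant on $\Gamma$. Then $i\notin S\setminus\{v^*\}$, and $i\neq v^*$ because $v^*$ is not an input. As the gradients form a basis, some $z_v^\tau$ with $v\in S$ depends on $x_i$. Therefore $i\in U$, and $z_i^\tau$ has a zero on $\Gamma$.

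We may thus choose a point $p'\in\Gamma$, as close to $p$ as possible, at which $z_u^\tau$ vanishes for some $u\in U$. Fix such a $u$. On the half-open segment $[p,p')$, every $z_{u'}^\tau$ with $u'\in U$ keeps the sign it has at $p$. The other members of $W$ lie in $S\setminus\{v^*\}$, and their affine formulas vanish on $\Gamma$. By~(F), $z_v=z_v^\tau$ on $[p,p']$ for all $v\in W\cup S$. In particular, $p'\in Z(S_u)$.

The triple $(u,p',\operatorname{sign}z_u(p))$ determines $p$. To see this, let $u'\in U\setminus\{u\}$. Genericity gives $z_{u'}(p')\neq0$, so $z_{u'}$ has the same sign at $p$ as at $p'$. No member of $S$ lies in $\tau$. The triple therefore determines $\tau\cap W$, hence the functions $z_v^\tau$ for $v\in S$, and hence their unique common zero $p$. Using~\eqref{eq:half} once more,
\[
    |Z(S)|\leq2\sum_{u\in U}|Z(S_u)|
    \leq\frac{q^S}{q^I}\cdot\frac{2\sum_{u\in U}q(u)}{q(v^*)}
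    \leq\frac{q^S}{q^I}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bezout}}

\begin{proof}
A neuron without parents is constant and can be absorbed into the biases of its children. This loses no regular zero and does not change $\cM(H)$, so we assume that every neuron has a parent. Put $\lambda:=3dT$ and fix $\eta>0$. For $u\in I\cup V$ and $v\in V\cup O$, let
\[
    a_{uv}:=\mathbf 1[u\to v]+\eta\,\mathbf 1[u\in I,\ v\in O].
\]
Let $A_\eta$ be the square matrix with rows $I\cup V$ and columns $V\cup O$ whose entry is $1$ at $(v,v)$ for $v\in V$, and $a_{uv}$ at every other position $(u,v)$.

In a nonzero term of $\per(A_0)$, each neuron is either matched to itself or has one chosen incoming edge and one chosen outgoing edge. Each input and each output has one chosen edge. Since $H$ is acyclic, the chosen edges form disjoint paths from the inputs to the outputs, and each such family arises exactly once. Thus $\per(A_0)=\cM(H)$.

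\emph{Step 1: a convex program.}
For $c\in\R^{I\cup V}$, define
\[
    s_v(c):=\ln\Bigl(\lambda\sum_ua_{uv}e^{c_u}\Bigr),
    \qquad
    F(c):=\sum_{o\in O}s_o(c)+\sum_{v\in V}\max\{0,s_v(c)-c_v\}-\sum_{i\in I}c_i.
\]
The function $F$ is finite and convex. Let $\mathcal C$ be the closed set of all $c$ with $\max_{i\in I}c_i=0$ and $c_v\leq s_v(c)$ for every $v\in V$.

Any $c$ can be moved into $\mathcal C$ without increasing $F$. First add a common constant to all coordinates, which leaves $F$ unchanged because $|I|=|O|$. Then go through the neurons in topological order and replace $c_v$ by $\min\{c_v,s_v(c)\}$. This keeps the term of $v$ unchanged, does not affect earlier nodes, and does not increase any $s_{v'}$.

On $\mathcal C$ we have
\[
    F(c)\geq d\ln(\lambda\eta)+\sum_{v\in V}|s_v(c)-c_v|+\sum_{i\in I}|c_i|.
\]
On a sublevel set of $F$ in $\mathcal C$, the $c_i$ and the differences $s_v(c)-c_v$ are therefore bounded. By induction along a topological order, so are the $c_v$. Hence $F$ has a global minimizer $c\in\mathcal C$. Fix it, write $s_v:=s_v(c)$, and put
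\[
    B:=\{v\in V:c_v<s_v\}.
\]

\emph{Step 2: a flow.}
Let $r_{uv}:=\partial s_v/\partial c_u=\lambda a_{uv}e^{c_u-s_v}$, so that $\sum_ur_{uv}=1$. Zero is a subgradient of $F$ at $c$. This means that there are numbers $\mu_v\in[0,1]$, equal to $1$ on $I\cup O\cup B$, for which $P_{uv}:=\mu_vr_{uv}$ satisfies
\begin{equation}\label{eq:flow}
    \sum_vP_{uv}=\mu_u\quad(u\in I\cup V),
    \qquad
    \sum_uP_{uv}=\mu_v\quad(v\in V\cup O).
\end{equation}
Thus $P$ is a flow of value $d$ from $I$ to $O$ in an acyclic graph, and $\mu_v$ is the amount passing through $v$. Decompose it into paths. Each has at most $T-1$ neurons and at most $T$ edges, so
\begin{equation}\label{eq:size}
    |B|\leq\sum_{v\in V}\mu_v\leq d(T-1),
    \qquad
    \Phi:=\sum_{u,v}P_{uv}\leq dT.
\end{equation}

\emph{Step 3: comparison with the permanent.}
Below, sums over pairs run over those with $P_{uv}>0$, and $0\ln0=0$. For $v\in V$ we have $\max\{0,s_v-c_v\}=\mu_v(s_v-c_v)$. By~\eqref{eq:flow} and the identity $s_v-c_u=\ln(\lambda a_{uv}\mu_v/P_{uv})$,
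\[
    F(c)=\sum_{u,v}P_{uv}(s_v-c_u)
    =\Phi\ln\lambda+\sum_{u,v}P_{uv}\ln\frac{a_{uv}}{P_{uv}}+\sum_{v\in V}\mu_v\ln\mu_v.
\]
Complete $P$ to a doubly stochastic matrix by placing $1-\mu_v$ at position $(v,v)$ for $v\in V$. Apply Proposition~\ref{prop:bethe} to $A_\eta$ and take logarithms. Position $(v,v)$ contributes
\[
    -(1-\mu_v)\ln(1-\mu_v)+\mu_v\ln\mu_v\geq\mu_v\ln\mu_v.
\]
Since $(1-t)\ln(1-t)\geq-t$ on $[0,1]$, any other position contributes at least $P_{uv}\ln(a_{uv}/P_{uv})-P_{uv}$. Hence $\ln\per(A_\eta)\geq F(c)-\Phi\ln\lambda-\Phi$. With~\eqref{eq:size}, this gives
\begin{equation}\label{eq:per}
    e^{F(c)}\leq(e\lambda)^{dT}\per(A_\eta).
\end{equation}

\emph{Step 4: cutting the network.}
Take any network on $H$. For each $v\in B$, add an input $t_v$ and an output $o_v$. Transfer the bias and the incoming edges of $v$ to $o_v$, and add an edge $t_v\to o_v$ of weight $-1$. Give $v$ bias $0$ and the single incoming edge $t_v\to v$ of weight $1$. The new architecture is square with $m=d+|B|\leq dT$ inputs, so $\lambda\geq2m+1$.

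If $p$ is a regular zero of the old network, then $(p,(z_v(p))_{v\in B})$ is a zero of the new one, and every neuron has the same nonzero value $z_v$ as before. Let $(\dot x,\dot t)$ lie in the kernel of the new Jacobian. By induction along a topological order, the derivative of each $z_v$ in this direction equals its derivative along $\dot x$ in the old network. For $v\in B$, the induction step uses the equation of $o_v$. The old Jacobian therefore annihilates $\dot x$, so $\dot x=0$, and then $\dot t=0$. Thus regular zeros of the old network inject into regular zeros of the new one.

Define
\[
    q(u):=e^{c_u}\ \ (u\in I\cup V),\qquad
    q(o):=e^{s_o}\ \ (o\in O),\qquad
    q(t_v):=\frac{e^{c_v}}{\lambda},\quad q(o_v):=2e^{s_v}\ \ (v\in B).
\]
The hypothesis of Lemma~\ref{lem:weighted} holds on $O$ by the definition of $s_o$. It holds on $V\setminus B$ because $c_v=s_v$ there, and on $B$ because $q(v)=\lambda q(t_v)$. At $o_v$ it reads $2e^{s_v}\geq e^{c_v}+e^{s_v}$, which is true. By that lemma, \eqref{eq:size}, and~\eqref{eq:per}, the number of regular zeros is at most
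\[
    (2\lambda)^{|B|}e^{F(c)}
    \leq(2\lambda)^{d(T-1)}(e\lambda)^{dT}\per(A_\eta)
    \leq2^{-d}(2e\lambda^2)^{dT}\per(A_\eta).
\]
Finally, $2e\lambda^2=18e(dT)^2\leq(7dT)^2$, and $\per(A_\eta)\to\cM(H)$ as $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix $\theta$, and let $Y$ contain one point with each pattern. Go through the neurons in reverse topological order, lowering each bias by a positive amount. If each amount is small enough given the previous ones, the patterns on $Y$ are unchanged and no neuron has $z_v=0$ on $Y$. Choose the auxiliary biases so that no $z_i$ vanishes on $Y$. A further small change makes the biases generic and preserves all these signs.

For $y\in Y$, consider the polyhedron
\[
    \bigl\{x:\operatorname{sign}(z_v(y))\,z_v^{\tau(y)}(x)\geq0\text{ for all }v\in I\cup V\bigr\}.
\]
It contains $y$, and the constraints indexed by $I$ prevent it from containing a line. It therefore has a vertex $p$. By~(F), $z_v=z_v^{\tau(y)}$ on the polyhedron. So at least $d$ of the functions $z_v$, $v\in I\cup V$, vanish at $p$, and by genericity exactly $d$ do. The others have the same sign at $p$ as at $y$. Distinct points of $Y$ have distinct sign vectors, so each $p$ arises from at most $2^d$ of them. Hence
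\begin{equation}\label{eq:vertices}
    \cA(\theta)=|Y|\leq2^d\sum_{S\subseteq I\cup V,\ |S|=d}|Z(S)|.
\end{equation}

Fix $S$, and form a square network on an architecture $H_S$ as follows. Delete the original output. Turn each neuron of $S$ into an output by deleting its outgoing edges. For each input $i\in S$, add an output $x_i+b_i$ whose only parent is $i$. Finally, delete the neurons that have no path to an output. Every remaining neuron has a path to $S\cap V$, so $H_S$ has depth at most $T-1$.

Let $p\in Z(S)$. The deleted edges leaving $S\cap V$ carry the value $0$ at $p$. So the remaining neurons keep their values $z_v(p)$, which are nonzero by genericity. Near $p$, the outputs of the new network are the functions $z_v^{\tau(p)}$, $v\in S$, and their gradients are independent. Thus $p$ is a regular zero, and Proposition~\ref{prop:bezout} gives
\[
    |Z(S)|\leq2^{-d}(7dT)^{2dT}\cM(H_S).
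\]
Dropping the added outputs maps the families counted by $\cM(H_S)$ injectively to linkages of $G$ whose set of endpoints is $S$. Therefore $\sum_S\cM(H_S)\leq\cL(G)$, and~\eqref{eq:vertices} gives the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show how separately folded coordinates yield distinct affine formulas. Identify $I$ with $[d]$.

\begin{lemma}[From marks to affine formulas]\label{lem:marks}
Let $V^{\pm}\subseteq V^\circ\subseteq V$, where each neuron of $V^\circ$ has a path to the output with all its neurons in $V^\circ$. Suppose that CPWL functions $g_v:[0,1]^d\to\R$ for $v\in V$, and finite sets $\Xi_i\subset(0,1)$ of marks for $i\in J\subseteq[d]$, satisfy the following conditions.
\begin{enumerate}
    \item[(i)] No $g_v$ vanishes on a nonempty open set, and $g_v>0$ for $v\in V^\circ\setminus V^\pm$.
    \item[(ii)] For every $\varepsilon\in\{\pm1\}^{V^\pm}$, some parameter gives, on $[0,1]^d$, the values $z_v=\varepsilon_vg_v$ for $v\in V^\pm$, $z_v=g_v$ for $v\in V^\circ\setminus V^\pm$, and $z_v\in\{g_v,-g_v\}$ for $v\in V\setminus V^\circ$.
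    \item[(iii)] For each $i\in J$ and each mark in $\Xi_i$, some $g_v$ with $v\in V^\pm$ depends only on $x_i$ and vanishes at that mark.
\end{enumerate}
Then some parameter $\theta$ satisfies $\cD(f_\theta)\geq2^{-dT}\prod_{i\in J}|\Xi_i|$.
\end{lemma}

\begin{proof}
Let $\xi\in\prod_{i\in J}\Xi_i$, and let $v_i$ be a neuron given by~(iii) for $\xi_i$. By~(i), we can choose $p^\xi\in(0,1)^d$ at which no $g_v$ vanishes and such that, for each $i\in J$, we have $p^\xi_i>\xi_i$, the interval $(\xi_i,p^\xi_i]$ misses $\Xi_i$, and $g_{v_i}$ is affine on $[\xi_i,p^\xi_i]$.

Choose $\varepsilon$ uniformly at random and take the parameter from~(ii). Let $E(\xi)$ be the set of neurons $v$ that have a path to the output all of whose neurons, including $v$, are active at $p^\xi$. Call $\xi$ \emph{good} if $v_i\in E(\xi)$ for all $i\in J$. Fix one path inside $V^\circ$ from each $v_i$ to the output. These paths contain at most $dT$ neurons. Those outside $V^\pm$ are always active, and those in $V^\pm$ are active at $p^\xi$ independently with probability $1/2$. So $\xi$ is good with probability at least $2^{-dT}$. Fix $\varepsilon$ for which at least $2^{-dT}\prod_i|\Xi_i|$ tuples are good.

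We claim that distinct good tuples have distinct sets $E(\xi)$. Suppose that $E(\xi)=E(\xi')=E$ for good $\xi,\xi'$. At each of $p^\xi$ and $p^{\xi'}$, every active neuron that is a parent of a member of $E$ lies in $E$. Hence $z_v=z_v^E$ near both points, for all $v\in E$. Apply this to the neuron $v_i$ of $\xi$. It is active at $p^\xi$, and $z_{v_i}$ is an affine function of $x_i\in[\xi_i,p_i^\xi]$ that vanishes at $\xi_i$. Therefore $z_{v_i}^E=\kappa(x_i-\xi_i)$ with $\kappa>0$. As $v_i$ is also active at $p^{\xi'}$, we get $p_i^{\xi'}>\xi_i$. The interval $(\xi_i',p_i^{\xi'}]$ contains no mark, so $\xi_i'\geq\xi_i$. By symmetry, $\xi=\xi'$.

Now perturb all weights and biases so that they become algebraically independent over $\mathbb Q$, while each neuron keeps its strict sign at each $p^\xi$. The affine formula of the output $o$ near $p^\xi$ has constant term
\[
    b_o+\sum_{v\in E(\xi)}b_v\sum_{\pi}\ \prod_{(u\to u')\in\pi}w_{uu'},
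\]
where $\pi$ ranges over the paths from $v$ to $o$ with all neurons in $E(\xi)$. This is an integer polynomial in the parameters, and it involves the bias of a neuron $v$ exactly when $v\in E(\xi)$. Distinct good tuples give distinct polynomials, and hence distinct constant terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the set $V^\circ$.}
In cases~(a) and~(b), let $V^\circ:=V$. In case~(c), choose $n_j':=\lfloor n_j/3\rfloor\geq d$ disjoint ordered triples in each block of size $n_j$, and let $V^\circ$ consist of their first members. In all cases, each neuron of $V^\circ$ has a path to the output inside $V^\circ$, since in case~(c) any neuron on a path can be replaced by a twin.

Let $\cL^\circ$ be the number of linkages with all neurons in $V^\circ$. In cases~(a) and~(b), $\cL^\circ=\cL(G)$. In case~(c), $n_j\leq5n_j'$, so~\eqref{eq:falling} gives $(n_j')_r\geq(5e)^{-r}(n_j)_r$ for $r\leq d$. Summing over itineraries and using $5e<14$, we obtain $\cL^\circ\geq14^{-dT}\cL(G)$.

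\emph{Step 2: separating the inputs.}
Give each neuron of $V^\circ$ an independent uniform label in $[d]\times[T]$. Call a linkage in $V^\circ$ compatible if the $\ell$th neuron of $\pi_i$, whenever it exists, has label $(i,\ell)$. This has probability at least $(dT)^{-dT}$, so some labeling has at least $(dT)^{-dT}\cL^\circ$ compatible linkages. Fix such a labeling. The numbers $t_i$ of neurons on the paths $\pi_i$ can be chosen in $(T+1)^d\leq2^{dT}$ ways. Fix the choice that is most common among compatible linkages, and put $J:=\{i:t_i\geq1\}$. Let $M_i$ be the number of paths $i\to v_1\to\cdots\to v_{t_i}$ in which $v_\ell$ has label $(i,\ell)$. Then
\begin{equation}\label{eq:separate}
    \prod_{i\in J}M_i\geq(2dT)^{-dT}\cL^\circ.
\end{equation}

We now treat one input $i\in J$ at a time and write $t:=t_i$. Let $V_1$ be the set of children of $i$ with label $(i,1)$. For $2\leq\ell\leq t$, let $V_\ell$ be the set of neurons with label $(i,\ell)$. Different inputs will use disjoint sets of neurons. Edges that are not used get weight $0$. A neuron that is not used gets bias $1$ and $g_v:=1$, and it is not placed in $V^\pm$.

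\emph{Step 3: coloring, in cases~(a) and~(b).}
For $v\in V_\ell$, let $Q(v)$ be the number of paths $v\to v_{\ell+1}\to\cdots\to v_t$ with $v_s\in V_s$, so that $Q=1$ on $V_t$. Extend $Q$ additively to sets. Put $U_1:=V_1$, so that $Q(U_1)=M_i>0$. Given $U_\ell\subseteq V_\ell$ with $\ell<t$, we choose $k_\ell\geq1$ and color $U_\ell$ with $0,\ldots,k_\ell-1$. We then let $U_{\ell+1}$ be the set of neurons in $V_{\ell+1}$ that have a parent of every color in $U_\ell$. We claim that this can be done with
\begin{equation}\label{eq:thin}
    k_\ell\,Q(U_{\ell+1})\geq Q(U_\ell)/\gamma.
\end{equation}

In case~(b), some block $C$ has $Q(U_\ell\cap C)\geq Q(U_\ell)/\beta$. Let $k_\ell:=|U_\ell\cap C|$, give these neurons distinct colors, and color the rest of $U_\ell$ arbitrarily. They all have the same set $C'$ of children in $V_{\ell+1}$. Since $C'\subseteq U_{\ell+1}$ and $Q(U_\ell\cap C)=k_\ell Q(C')$, inequality~\eqref{eq:thin} follows.

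In case~(a), put $h:=1+\ln\Delta$. Let $W_D$ be the set of neurons in $V_{\ell+1}$ with at least $D$ parents in $U_\ell$. Then $Q(U_\ell)=\sum_{1\leq D\leq\Delta}Q(W_D)$ and $\sum_{1\leq D\leq\Delta}1/D\leq h$. So some $D$ satisfies $D\,Q(W_D)\geq Q(U_\ell)/h$. Let $k_\ell:=\lceil D/(2h)\rceil$, and color $U_\ell$ independently and uniformly. If $k_\ell=1$, then $W_D\subseteq U_{\ell+1}$. Otherwise $k_\ell\leq D/h$, and a neuron of $W_D$ misses some color with probability at most
\[
    k_\ell e^{-D/k_\ell}\leq\Delta e^{-h}=1/e.
\]
In either case some coloring has $Q(U_{\ell+1})\geq Q(W_D)/2$. This gives~\eqref{eq:thin} with $\gamma=4h^2$.

\emph{Step 4: folding, in cases~(a) and~(b).}
The sawtooth function
\[
    \psi_k(s):=ks+2k\sum_{j=1}^{k-1}(-1)^j\sigma(s-j/k)
\]
maps each interval $[j/k,(j+1)/k]$, $0\leq j<k$, affinely onto $[0,1]$. Put $\varphi_1:=x_i$ and $\varphi_{\ell+1}:=\psi_{k_\ell}(\varphi_\ell)$. Choose distinct numbers $\vartheta_v\in(0,1)$ for $v\in U_t$, and define
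\[
    g_v:=
    \begin{cases}
        \varphi_\ell+1,&v\in U_\ell\text{ has color }0,\ \ell<t,\\
        \varphi_\ell-j/k_\ell,&v\in U_\ell\text{ has color }j\geq1,\ \ell<t,\\
        \varphi_t-\vartheta_v,&v\in U_t.
    \end{cases}
\]
Place the neurons of the last two kinds in $V^\pm$. Every piece of $\varphi_\ell$ has nonzero slope, so condition~(i) of Lemma~\ref{lem:marks} holds.

We verify~(ii) by induction on $\ell$. A neuron of $U_1$ can form any affine function of $x_i$. A neuron of $U_{\ell+1}$ receives $\varphi_\ell+1$ from a parent of color $0$, and $\sigma(\pm(\varphi_\ell-j/k_\ell))$ from a parent of color $j$. Since $\sigma(s)=\sigma(-s)+s$, it can form any affine function of $\varphi_{\ell+1}$, whatever the signs are.

Let $\Xi_i$ be the set of zeros of the functions $g_v$, $v\in U_t$. Then~(iii) holds. Each $\vartheta_v$ has $k_1\cdots k_{t-1}$ preimages under $\varphi_t$, all in $(0,1)$. By~\eqref{eq:thin},
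\[
    |\Xi_i|=k_1\cdots k_{t-1}\,Q(U_t)\geq\gamma^{-T}M_i.
\]
Together with~\eqref{eq:separate} and Lemma~\ref{lem:marks}, this proves cases~(a) and~(b).

\emph{Step 5: folding, in case~(c).}
Choose $\delta>0$ and intervals $K_v=[\alpha_v,\alpha_v+2\delta]\subset(0,1)$ that are pairwise disjoint within each $V_\ell$. The hat function
\[
    \chi_v(s):=\delta^{-1}\bigl(\sigma(s-\alpha_v)-2\sigma(s-\alpha_v-\delta)+\sigma(s-\alpha_v-2\delta)\bigr)
\]
vanishes outside $K_v$ and maps $K_v$ onto $[0,1]$. It is unchanged if all three arguments of $\sigma$ are negated. Define functions of $x_i\in[0,1]$ by
\[
    \varphi_v:=x_i\quad(v\in V_1),
    \qquad
    \varphi_v:=\sum_{u\in V_{\ell-1},\ u\to v}\chi_u(\varphi_u)\quad(v\in V_\ell,\ \ell\geq2).
\]
Assign the functions $\varphi_v-\alpha_v$, $\varphi_v-\alpha_v-\delta$, and $\varphi_v-\alpha_v-2\delta$ to the three members of the triple of $v$, in this order, and place $v$ in $V^\pm$. Given $\varepsilon$, multiply all three functions by $\varepsilon_v$. If $u\to v$, then all nine edges between the two triples are present. So each member of the triple of $v$ can form $\chi_u(\varphi_u)$ for either value of $\varepsilon_u$, and~(ii) follows by induction on $\ell$.

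At each point $x_i$, at most one $u\in V_\ell$ has $\chi_u(\varphi_u)\neq0$. For $\ell=1$, this holds because the intervals are disjoint. Suppose that it holds for $\ell$, and let $r\in[0,1]$ be the largest of these hat values. Then $\varphi_v\in\{0,r\}$ for every $v\in V_{\ell+1}$. Since $\chi_v(0)=0$ and $r$ lies in at most one $K_v$, it holds for $\ell+1$.

Consequently, no $\varphi_v$ equals a positive constant on an open interval. Otherwise, on a smaller interval a single term $\chi_u(\varphi_u)$ would equal that constant. Then $\varphi_u$ would be a positive constant there, and descending to $V_1$ would give a contradiction. This proves~(i).

Finally, consider a path $v_1\to\cdots\to v_t$ with $v_\ell\in V_\ell$. Put $r_t:=\alpha_{v_t}$, and for $\ell=t-1,\ldots,1$ choose $r_\ell\in K_{v_\ell}$ with $\chi_{v_\ell}(r_\ell)=r_{\ell+1}$. At $x_i=r_1$ we have $\varphi_{v_\ell}=r_\ell$ for all $\ell$, so $g_{v_t}$ vanishes there. This point determines the path: for $\ell<t$, the neuron $v_\ell$ is the only member of $V_\ell$ with a nonzero hat value, and $v_t$ is determined by $r_t=\alpha_{v_t}$. We thus obtain a set $\Xi_i$ of $M_i$ marks satisfying~(iii). Lemma~\ref{lem:marks}, inequality~\eqref{eq:separate}, and the bound $\cL^\circ\geq14^{-dT}\cL(G)$ prove case~(c).
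\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:tight}, \ref{cor:pruning}, and~\ref{cor:blocks}}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, taking $\Delta=N+d$ in case~(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pruning}]
We have $np=n^{1-\alpha}$. By Chernoff's inequality and a union bound, with probability tending to $1$ every neuron in the first $T-1$ layers has between $np/2$ and $2np$ children. On this event, $G$ is a scalar architecture. At most $(T+1)n(2np)^{T-1}$ paths in $I\cup V$ start at a given input. Choosing $d$ disjoint paths through all $T$ layers, one neuron at a time, gives a lower bound. For large $n$,
\[
    \bigl((n-d)(np/2-d)^{T-1}\bigr)^d\leq\cL(G)\leq\bigl((T+1)n(2np)^{T-1}\bigr)^d.
\]
Now apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower}(a) with $\Delta=n$.
\end{proof}

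\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Let $M$ be the maximum in the statement. There are at most $(\beta+1)^{dT}$ itineraries. The count in Appendix~\ref{app:facts} and~\eqref{eq:falling} give $e^{-dT}M\leq\cL(G)\leq(\beta+1)^{dT}M$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
Put $\omega_t:=N^{t-2\lfloor t/2\rfloor}\Lambda^{\lfloor t/2\rfloor}$. Since $1\leq N\leq\Lambda$, this is nondecreasing in $t$. We must show that $\cR^\star(d,T;N,\Lambda)=\Theta_{d,T}(\omega_T^d)$.

A path $i\to v_1\to\cdots\to v_t$ from a given input is determined by its edges $v_1\to v_2$, $v_3\to v_4,\ldots$, together with $v_t$ if $t$ is odd. There are therefore at most $\omega_t$ such paths. Hence $\cL(G)\leq((T+1)\omega_T)^d$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound we alternate wide and narrow layers, as in~\cite{gribonval,suliu}. Let
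\[
    K:=(T+1)d^2,\qquad
    a:=\lfloor N/K\rfloor,\qquad
    b:=\max\{1,\lfloor\Lambda/(KN)\rfloor\}.
\]
Then $1\leq b\leq a$, $b\leq\Lambda/N$, $a\geq N/(2K)$, and $b\geq\Lambda/(2KN)$. Let $G$ be fully connected with $T$ hidden layers, of width $da$ in odd positions and $db$ in even positions. It has at most $Tda\leq N$ neurons and at most $(T+1)d^2ab\leq Nb\leq\Lambda$ edges. Splitting every layer into $d$ equal parts, one for each input, shows that
\[
    \cL(G)\geq\bigl(a^{\lceil T/2\rceil}b^{\lfloor T/2\rfloor}\bigr)^d\geq(2K)^{-dT}\omega_T^d.
\]
Theorem~\ref{thm:lower}(b) with $\beta=T$ gives the lower bound.

Every neuron of a scalar architecture has an outgoing edge, so at most $\Lambda$ edges allow at most $\Lambda$ neurons. The last assertion is therefore the case $N=\Lambda$.
\end{proof}

\end{document}
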